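# Dynamic Ranking on Arbitrary Schedules: A Flow Formula for the Minimax Error below a Sharp $n^{-1/4}$ Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the dynamic Bradley–Terry–Luce (BTL) model with $n$ items, Lipschitz win probabilities and bounded dynamic range, both bounds being known. The schedule of comparisons is fixed but arbitrary. Every comparison graph may be disconnected, and a meeting may produce a single binary outcome.

To each pair of items and each target time we attach the value $\omega_{ij}$ of a minimum-cost flow problem, in which flow pays for its variance and for the time it spends waiting between games. Let $\omega=\max_{i,j}\omega_{ij}$. For polynomially many games and polynomially small failure probability, we prove that the minimax error for every pair is of order $\omega_{ij}$ whenever $\omega\le n^{-1/4-o(1)}$. A polynomial-time estimator attains it.

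The exponent $1/4$ is sharp. Over schedules with $\omega\le\varepsilon=n^{-a}$, the largest minimax $\ell_\infty$ error is $\min\{1,\varepsilon+\sqrt n\,\varepsilon^3\}$, up to a factor $n^{o(1)}$. In particular, on some schedules Gaussian score differences give error $n^{-1/6+o(1)}$, while wins and losses admit no consistent estimator.

## 1 Introduction

In a sports league or on a leaderboard, strengths drift while the comparisons are being collected. The analyst rarely chooses who meets whom, or when. We ask how accurately a given schedule determines the strengths at a given time.

**Static BTL model.** In the BTL model, item $i$ beats item $j$ with probability $w_i/(w_i+w_j)$. For Erdős–Rényi comparison graphs, Rank Centrality [17] and the regularized maximum likelihood estimator have optimal entrywise error [5]. For general graphs, effective resistance is the natural benchmark [4, 9, 10].

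**Dynamic BTL model.** Bong et al. [3] and Karlé and Tyagi [12] let the win probabilities be Lipschitz functions of time. Karlé and Tyagi observed that no single comparison graph needs to be connected. Their method, Dynamic Rank Centrality, averages the outcomes of each pair over a time window. Their $\ell_2$ bound holds for general graph sequences and is expressed through the union graph of the window.

This leaves open which property of a schedule determines the best possible error. We will see that averaging each pair over a window can lose a factor of order $n$. The dates of the games matter, because a chain of comparisons accumulates bias whenever its consecutive games are played at different times.

**Our contributions.** We assume Lipschitz win probabilities, bounded dynamic range, independent outcomes and a schedule that does not depend on the outcomes. In this summary, the number of games and the inverse failure probability are polynomial in $n$.

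- We define the flow value $\omega_{ij}$ and show that no estimator has error of smaller order than $\min\{1,\omega_{ij}\}$ (Theorem 2).
- We construct a polynomial-time estimator with error $O(\omega_{ij}(1+n^{1/2+o(1)}\omega^2))$ on every schedule (Theorem 1). When $\omega\le n^{-1/4-o(1)}$, this determines the minimax error of each pair up to constants. No condition on degrees, spectral gaps or repeated games is needed.
- We show that the second term is unavoidable in the worst case, up to $n^{o(1)}$ (Theorem 3 and Corollary 2). It has no counterpart for Gaussian observations.

**Outline of the paper.** Section 2 gives the model, the flow problem and the algorithm. Section 3 states the results. Section 4 analyzes the estimator, Section 5 proves the lower bounds, and Section 6 discusses related work. All lemmas are proved in the appendices.

## 2 Problem setup and algorithm

**Notation.** Let $\sigma(x)=1/(1+e^{-x})$, and let $\odot$ denote the entrywise product. We fix a dynamic range $b>1$ and put $B=\log b$. The constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $b$ and may change from line to line.

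### 2.1 BTL model on an arbitrary schedule

A *schedule* $\mathcal E$ is a list of $N\ge2$ games. Game $g$ opposes two distinct items $i_g,j_g\in[n]$ at time $s_g\in[0,1]$. Repetitions are allowed, so the setting of [12], with $L$ comparisons per edge on a time grid, is a special case.

For $h:[0,1]\to\mathbb R^n$, write
$$(\nabla h)_g=h_{i_g}(s_g)-h_{j_g}(s_g),$$
and let $\operatorname{Lip}(h)$ be the largest Lipschitz constant of a coordinate of $h$.

Let $\theta_i(s)$ be the log-strength of item $i$, and put $\theta_{ij}=\theta_i-\theta_j$ and $x=\nabla\theta$. We observe independent outcomes $Y_g\sim\operatorname{Bernoulli}(\sigma(x_g))$.

**Assumption 1.** For all $i,j\in[n]$ and $s,s'\in[0,1]$,
$$|\sigma(\theta_{ij}(s))-\sigma(\theta_{ij}(s'))|\le M|s-s'|,\qquad |\theta_{ij}(s)|\le B .$$

The first condition is the smoothness assumption of [12]. It holds if $\operatorname{Lip}(\theta)\le M$. Conversely, under Assumption 1 the normalization $\theta_1\equiv0$ gives $\operatorname{Lip}(\theta)\le4bM$. We use this normalization in the upper bounds.

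Fix a target time $t$ and a failure probability $\alpha\in(0,1/5]$, and set $u=\sqrt{\log(1/\alpha)}>1$. The minimax error for the pair $(i,j)$ is
$$R_{ij}=\inf\Big\{r:\ \text{some estimator satisfies }\sup_\theta\mathbb P_\theta\big(|\hat\theta_{ij}-\theta_{ij}(t)|>r\big)\le\alpha\Big\}.$$
The supremum is over Assumption 1. Estimators know the schedule, $M$ and $b$, and may be randomized.

We define $R_\infty$ in the same way for the loss $\|\hat\pi-\pi(t)\|_\infty/\|\pi(t)\|_\infty$ used in [12], where $\pi(t)$ is the probability vector proportional to $e^{\theta(t)}$.

### 2.2 Flows with a waiting cost

For $f\in\mathbb R^{\mathcal E}$, the net amount sent by item $k$ during a set of times $S$ is
$$\mu_k(S)=\sum_{g:\,s_g\in S}f_g\big(\mathbf 1_{i_g=k}-\mathbf 1_{j_g=k}\big).$$
We call $f$ a *unit flow from $i$ to $j$* if $\mu_k([0,1])=\mathbf 1_{k=i}-\mathbf 1_{k=j}$ for every $k$. Its *waiting cost* is
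$$W_t(f)=\sum_{k=1}^n\Big(\int_0^t|\mu_k([0,s])|\,ds+\int_t^1|\mu_k([s,1])|\,ds\Big).$$
One can picture a unit of mass that leaves $i$ at time $t$ and reaches $j$ at time $t$. It changes item through games, and between games it moves forwards or backwards in time. The cost $W_t$ is the total time travelled. Note that $W_t(f)\le2\sum_g|f_g||s_g-t|$.

Integration by parts gives, for every unit flow from $i$ to $j$,
$$\big|\langle f,\nabla h\rangle-(h_i(t)-h_j(t))\big|\le\operatorname{Lip}(h)\,W_t(f).\tag{2.1}$$
Equality is attained by choosing the signs of the derivatives $h_k'$. Define
$$\omega_{ij}=\min_{f}\big\{u\|f\|_2+M\,W_t(f)\big\},\qquad\omega=\max_{i\ne j}\omega_{ij},\tag{2.2}$$
where the minimum is over unit flows from $i$ to $j$, and is $+\infty$ if there is none. This is a second-order cone program of polynomial size. For $M=0$, the quantity $\omega_{ij}^2/u^2$ is the effective resistance between $i$ and $j$.

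### 2.3 The debiased flow estimator

Suppose we observed $x_g$ plus standard Gaussian noise. By (2.1), summing the observations along an optimal flow would give error $O(\omega_{ij})$. A binary outcome, however, provides no unbiased estimate of $x_g$, and small biases add up along long flows.

Our algorithm reduces these biases using *detours*: short paths of games that join the two players of $g$ at nearly the time $s_g$.

**Algorithm 1 (Debiased flow estimator).**

1. Discard the games with $M|s_g-t|>2\omega$. Compute optimal flows for all pairs on the remaining games, and let $f$ be the one for $(i,j)$.
2. Construct detours for all games outside a small core (Lemma 2).
3. Flip each outcome independently with probability $1/4$, obtaining $Y'$.
4. From $2Y'-\tfrac12$, compute a pilot estimate $\tilde x$ of $x$ (Lemma 4).
5. Set $o_g=(2Y'_g-1)\log3$ and $\hat X_g=\tilde x_g+(Y_g-\sigma(\tilde x_g+o_g))K_g$, with the multipliers $K_g$ of Lemma 3.
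6. Output $\hat\theta_{ij}=\langle f,\hat X\rangle$.

Each step consists of explicit convex programs of polynomial size and polynomially many elementary operations. As usual, we treat the convex programs as solved exactly.

## 3 Main results

Set
$$\Lambda=e^{\sqrt{\log n}}\log(N/\alpha).$$
If $N$ and $1/\alpha$ are polynomial in $n$, then $\Lambda=n^{o(1)}$.

### 3.1 The minimax error of a schedule

**Theorem 1.** *Let Assumption 1 hold. For every schedule with $\omega<\infty$ and every pair $i\ne j$, Algorithm 1 satisfies, with probability at least $1-\alpha$,*
$$|\hat\theta_{ij}-\theta_{ij}(t)|\le C\,\omega_{ij}\big(1+\Lambda^C\sqrt n\,\omega^2\big).$$

**Theorem 2.** *For every schedule and every pair $i\neq j$, we have $R_{ij}\ge\frac12\min\{\omega_{ij},B\}$.*

**Corollary 1.** *If $\Lambda^C\sqrt n\,\omega^2\le1$, then $R_{ij}\asymp\omega_{ij}$ for every pair. If $\alpha\le1/n$, then every schedule satisfies*
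$$\min\{1,\omega\}\lesssim R_\infty\lesssim\min\{1,\ \omega+\Lambda^C\sqrt n\,\omega^3\}.\tag{3.1}$$
*Under both conditions, $R_\infty\asymp\omega$.*

Two points are worth noting.

1. The factor $\Lambda$ enters only the condition for the flow formula. The conclusion $R_{ij}\asymp\omega_{ij}$ loses no logarithm.
2. Since the schedule is arbitrary, we may keep only the games played before $t$. The results therefore also cover estimation from past data.

**Example 1 (Erdős–Rényi graphs).** Take independent $\mathcal G(n,p)$ graphs on a grid of step $1/T$, with one game per edge, $M\asymp1$, $\alpha=n^{-10}$, and $T$ polynomial in $n$. The $\ell_\infty$ bound of [12, Corollary 2] is of order $(\log n/(pT))^{1/3}$ and requires $pT\gtrsim n^{3/2}\log n$.

If $p\delta\gtrsim\log n$ and $\delta\le T$, then with high probability every pair meets $\gtrsim p\delta$ times within $\delta/T$ of $t$. Spreading the flow evenly over routes of two games gives
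$$\omega\lesssim\sqrt{\frac{\log n}{np\delta}}+\frac\delta T .$$
In the regime of [12], optimizing $\delta$ and applying (3.1) gives error $O((\log n/(npT))^{1/3})$. This is smaller by a factor $n^{1/3}$.

**Example 2 (Window averages can be inconsistent).** Let $t=1/2$, $M=1$, $\alpha=n^{-10}$ and $K=\lceil n^3u^2\rceil$, with $n$ large. The pair $\{k,k+1\}$ plays $K$ games at time $t+(-1)^kB/n$. If $k\ge2$, it also plays $K$ games at time $t$. Then $\omega\le u\sqrt{n/K}+2B/n$, so $R_\infty\lesssim1/n$.

A window around $t$ of radius less than $B/n$ contains no game of item 1. Any other window around $t$ contains all the games. For that case, consider two trajectories.

- In the first, $\theta_{k,k+1}$ equals $B/n$ at time $t$ and $0$ at the pair's other date, for every $k\ge2$.
- In the second, these two values are exchanged.

In both, items 1 and 2 are equal when they meet. The pairs playing at either outer date are disjoint, so linear interpolation gives trajectories satisfying Assumption 1. The pairs' total win counts have the same law under both, yet the values of $\theta_{2,n}(t)$ differ by $(1-2/n)B$. Hence, for every fixed radius, any method based only on these counts has worst-case error of order one. This includes Dynamic Rank Centrality.

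### 3.2 Sharpness of the threshold

**Theorem 3.** *Let $n\ge C$, $\alpha\in[n^{-10},1/5]$, $\varepsilon\in[n^{-1/4},1]$, $M\ge\varepsilon$ and $t=0$. There is a schedule on $n$ items, made of two simple comparison graphs with one game per edge, such that $\varepsilon/8\le\omega\le\varepsilon$ and*
$$\max_{i\ne j}R_{ij}\gtrsim\min\Big\{1,\ \frac{\sqrt n\,\varepsilon^3}{\log^{11}n}\Big\}.$$

**Corollary 2.** *Fix $M>0$ and $a>0$, and let $\alpha=n^{-10}$ and $t=0$. As $n\to\infty$, the supremum of $R_\infty$ over schedules with $N\le n^{2+2a}$ and $\omega\le n^{-a}$ is*
$$\begin{cases}n^{-a+o(1)}&\text{if }a\ge1/4,\\ n^{1/2-3a+o(1)}&\text{if }1/6\le a\le1/4,\\ \text{of order }1&\text{if }a<1/6.\end{cases}$$

With Gaussian score differences, the error is $O(\omega)$ on every schedule. Taking $\varepsilon=n^{-1/6}\log^4n$ in Theorem 3 therefore gives the separation stated in the abstract.

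## 4 Analysis of the flow estimator

The lemmas of this section are proved in Appendix B. The first gives a dual form of (2.2) and justifies Step 1 of the algorithm.

**Lemma 1.** *We have*
$$\omega_{ij}=\sup\{h_i(t)-h_j(t):\ \operatorname{Lip}(h)\le M,\ \|\nabla h\|_2\le u\},\tag{4.1}$$
*and the supremum is attained when it is finite. If $\omega<\infty$, deleting the games with $M|s_g-t|>2\omega$ changes none of the values $\omega_{ij}$.*

For the analysis of the estimator, we may thus assume that all games lie in an interval $I\ni t$ with $M|I|\le4\omega$. We keep $N$ for the original number of games. Every unit flow has $\|f\|_1\ge1$, so $\omega\ge N^{-1/2}$. Put $\ell=\lceil\sqrt{\log n}\,\rceil$.

**Lemma 2 (Detours).** *Let $D\ge1$ be an integer. One can construct an ordering of $\mathcal E$, a core $\mathcal H\subseteq\mathcal E$, and numbers $\lambda_g\in[1/N,1]$ equal to $1$ on $\mathcal H$, with the following properties.*

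1. *Each $g\notin\mathcal H$ has $D$ game-disjoint paths from $i_g$ to $j_g$, called its detours. Each has at most $2\ell$ games. These games precede $g$ in the ordering and are played within $\lambda_g|I|$ of $s_g$.*
2. *Each game lies on at most $8D\ell\log_2(2N)$ detours.*
3. *$\|\lambda\|_2^2\le72Dn^{1+1/\ell}$.*

The third property is the source of the factor $\sqrt n$ in Theorem 1. The next lemma uses the detours of $g$ to simulate approximate replays of $g$.

**Lemma 3 (Linearization).** *There is a choice of $D\le\Lambda^C$ for which the following holds. Let $U_g\in[-\frac12,\frac32]$ be independent with means $\sigma(x_g+o_g)$, where the offsets $|o_g|\le\log3$ are known. Let $\tilde x$ be a fixed known vector with $\|\tilde x\|_\infty\le B+1$, and put $d=x-\tilde x$. One can compute multipliers $K_g$ such that*
$$\hat X_g=\tilde x_g+\big(U_g-\sigma(\tilde x_g+o_g)\big)K_g$$
*satisfies*
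$$|\mathbb E\hat X_g-x_g|\lesssim\begin{cases}d_g^2&\text{if }g\in\mathcal H,\\ \ell\omega\lambda_g|d_g|&\text{if }g\notin\mathcal H.\end{cases}\tag{4.2}$$
*Moreover, for each fixed $f\in\mathbb R^{\mathcal E}$ and $v>0$, with probability at least $1-4e^{-v^2}$,*
$$|\langle f,\hat X-\mathbb E\hat X\rangle|\lesssim v\big(\|f\|_2+\Lambda^C\|f\odot d\|_2\big).\tag{4.3}$$

We also need a pilot. Asking for a uniformly accurate one would be circular, but a weighted average guarantee suffices.

**Lemma 4 (Pilot).** *Fix $f\ne0$. From independent $U_g\in[-\frac12,\frac32]$ with means $\sigma(x_g)$, one can compute $\tilde x$ with $\|\tilde x\|_\infty\le B+1$ such that, with probability at least $1-\alpha/2$, the error $d=x-\tilde x$ satisfies*
$$\sum_g|f_g|\Big(\lambda_g+\frac{|f_g|}{\|f\|_2}\Big)(d_g^2+\omega^2)\le\Lambda^C\sqrt n\,\omega^2\|f\|_2.\tag{4.4}$$

### 4.1 Proof of Theorem 1

The variables $2Y'_g-\frac12$ are independent with means $\sigma(x_g)$, so Lemma 4 applies. Condition on $Y'$ and on the randomness used by the pilot, and suppose that (4.4) holds. Write its right-hand side as $S\|f\|_2$.

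By Bayes' rule, the outcomes $Y_g$ are conditionally independent with means $\sigma(x_g+o_g)$. The pilot is now fixed, so Lemma 3 applies with $U=Y$.

Both bounds in (4.2) are at most $\ell\lambda_g(d_g^2+\omega^2)$. Hence (4.4) gives
$$|\langle f,\mathbb E\hat X-x\rangle|\lesssim\ell S\|f\|_2,\qquad\|f\odot d\|_2^2\le S\|f\|_2^2 .$$
Take $v^2=\log(8/\alpha)\lesssim u^2$ in (4.3), and use $\Lambda^C\sqrt S\le1+\Lambda^{2C}S$. With conditional probability at least $1-\alpha/2$,
$$|\langle f,\hat X-x\rangle|\lesssim u\|f\|_2\,(1+\Lambda^CS).$$
Finally, (2.1) gives $|\langle f,x\rangle-\theta_{ij}(t)|\le4bMW_t(f)$. Since $u\|f\|_2+MW_t(f)=\omega_{ij}$, the theorem follows. ∎

### 4.2 Proof of Corollary 1

The pairwise statement combines Theorems 1 and 2.

For the upper bound in (3.1), apply Theorem 1 to the pairs $(i,1)$ at level $\alpha/n\ge\alpha^2$. This multiplies $\omega$ by at most $\sqrt2$ and $\Lambda$ by at most $2$. Clip the estimates to $[-B,B]$ and take $\hat\pi_i\propto e^{\hat\theta_{i1}}$, with $\hat\theta_{11}=0$. If the largest error is $r$, then $r\le2B$ and $|\hat\pi_i/\pi_i(t)-1|\le e^{2r}-1\lesssim r$. The bound $R_\infty\lesssim1$ is attained by the uniform vector.

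Conversely, a relative $\ell_\infty$ error $r\le1/(2b)$ implies $|\log(\hat\pi_i/\hat\pi_j)-\theta_{ij}(t)|\le4br$. Therefore
$$R_\infty\gtrsim\min\{1,\max_{i\ne j}R_{ij}\},\tag{4.5}$$
and Theorem 2 gives the lower bound. ∎

## 5 Analysis of the lower bounds

### 5.1 Proof of Theorem 2

Let $r=\min\{\omega_{ij},B\}$. By Lemma 1, some $h$ feasible in (4.1) has $h_j(t)=0$ and $h_i(t)\ge r$. Clip all its coordinates to $[0,r]$. This preserves feasibility, and the resulting $h$ satisfies Assumption 1 with $h_i(t)-h_j(t)=r$. Moreover,
$$\operatorname{KL}(\mathbb P_0\,\|\,\mathbb P_h)=\sum_g\log\cosh\frac{(\nabla h)_g}2\le\frac{u^2}8 .$$
By (A.3), the two error probabilities of any test between $\theta=0$ and $\theta=h$ sum to at least $\frac12\alpha^{1/8}$. This exceeds $2\alpha$ because $\alpha\le1/5$. An estimator with accuracy better than $r/2$ would give a test contradicting this. ∎

### 5.2 Proof of Theorem 3

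We build long parallel paths, along which the curvature of the logit function turns small fluctuations into a drift. The sign of the drift will depend only on the variances of the individual win probabilities, which single outcomes do not reveal.

Let $p_0=\sigma(B/2)>1/2$. For small $\xi$,
$$\operatorname{logit}(p_0+\xi)=B/2+\beta_1\xi+\beta_2\xi^2+O(|\xi|^3),\qquad\beta_2>0.\tag{5.1}$$
Put $\eta=\varepsilon/8$, $\tau=\eta/\log^5n$ and $c_0=\min\{1,B/(32\beta_2)\}$. Let $k$ be the largest power of two with
$$k\le\min\{\sqrt n\,\eta/(3u),\ c_0\tau^{-2}\}.$$
The right-hand side tends to infinity with $n$, uniformly in $\varepsilon$ and $\alpha$. Let $m=\lfloor n/(2k+1)\rfloor\ge n/(6k)$.

**The schedule.** Label items by $(l,a)$, with layer $0\le l\le2k$ and track $a\in[m]$. Put any remaining items in layer $0$, on no track.

- At time $0$, item $(l-1,a)$ plays $(l,a)$ once, for all $1\le l\le2k$ and all $a$.
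- At time $t'=\eta/M$, every two items in the same layer play once.

To join two items, spread a unit flow evenly over the tracks inside the first item's layer. Follow the tracks, and collect the flow inside the second item's layer. This flow has $\|f\|_2\le(2+\sqrt{2k})/\sqrt m$ and $W_0(f)\le4t'$. Thus
$$\omega\le4u\sqrt{k/m}+4\eta\le\varepsilon .$$
In the other direction, let $h(s)=(\eta-Ms)_+$ on one track and $h=0$ elsewhere. Then $\nabla h=0$, so (4.1) gives $\omega\ge\eta$.

**Two priors.** Let $\Psi$ be the unnormalized Haar basis of $\mathbb R^k$. It consists of the all-ones vector and, for each dyadic interval of length at least two, the vector equal to $1$ on its left half, $-1$ on its right half and $0$ elsewhere.

Fix a sign $\pm$. Independently for each track, draw independent standard normal variables $\chi_\psi$ and set
$$P=\tau\sum_{\psi\in\Psi}\chi_\psi\psi,\qquad Q=\pm\tau\sum_{\psi\in\Psi}\chi_\psi\frac{\psi}{\|\psi\|_2^2},$$
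$$\xi_{2j-1}=P_j+Q_j,\qquad\xi_{2j}=P_j-Q_j\qquad(1\le j\le k).$$
In the $l$-th game of the track, the item in the odd layer is to win with probability $p_0+\xi_l$. We set $\theta=0$ on layer $0$. When all these probabilities lie in $(0,1)$, this determines $\theta(0)$. Define
$$\bar\theta_l=\tfrac B2\mathbf 1_{l\text{ odd}}\pm4\beta_2\tau^2\lfloor l/2\rfloor .$$
The next two lemmas are proved in Appendix C.

**Lemma 5.** *For large $n$ and each sign, there is an event of probability $1-O(n^{-2})$ on which, for all tracks and layers,*
$$|\xi_l|\le\frac{1-p_0}2,\qquad|\theta_{(l,a)}(0)-\bar\theta_l|\le\min\{\eta,B/8\}.$$

Condition on this event. Give every item of layer $l$ the value $\bar\theta_l$ on $[t',1]$, and interpolate linearly on $[0,t']$. Then $\operatorname{Lip}(\theta)\le M$. Since $4\beta_2\tau^2k\le B/8$, all differences are at most $7B/8$. We obtain two priors supported on Assumption 1. Let $\mathbb P_+$ and $\mathbb P_-$ be the resulting laws of the outcomes.

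**Lemma 6.** *The total variation distance between $\mathbb P_+$ and $\mathbb P_-$ is $O(n^{-2})$.*

Consider the difference between items $(2k,1)$ and $(0,1)$ at time $0$. It lies within $\eta$ of $\pm4\beta_2\tau^2k$.

Suppose first that $2\beta_2\tau^2k\ge\eta$. An estimator with accuracy better than $2\beta_2\tau^2k$ would identify the sign with error probability at most $1/5$ under each prior, contradicting Lemma 6. Suppose instead that $2\beta_2\tau^2k<\eta$. Then Theorem 2 and $\omega\ge\eta$ give $\max R_{ij}\gtrsim\eta\gtrsim\tau^2k$. In both cases,
$$\max_{i\ne j}R_{ij}\gtrsim\tau^2k\gtrsim\min\Big\{1,\frac{\sqrt n\,\eta^3}{u\log^{10}n}\Big\}.$$
The theorem follows from $u\le\sqrt{10\log n}$. ∎

### 5.3 Proof of Corollary 2

The upper bounds follow from (3.1). For $a\le1/4$, the lower bounds follow from Theorem 3 and (4.5), since that schedule has at most $n^2$ games. For $a>1/4$, take a star with $\lceil2u^2n^{2a}\rceil$ games per edge, all at time $0$. It has $n^{-a}/2\le\omega\le n^{-a}$, and (3.1) applies. ∎

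## 6 Discussion

### 6.1 Related work

**Comparison to dynamic ranking results.** Bong et al. [3] and Tian et al. [20] analyze kernel smoothing when all pairs are compared. Under stronger smoothness, [20] already obtains a bias term that does not grow with $n$. Karlé and Tyagi [12] give an $\ell_2$ upper bound for general graph sequences and an $\ell_\infty$ upper bound for Erdős–Rényi sequences. Araya, Karlé and Tyagi [2] treat real-valued score differences with connected graphs. Zanetti [23] proves tracking guarantees for Elo ratings in a Markovian environment. We know of no earlier matching bounds for binary outcomes on arbitrary dynamic schedules.

**Comparison to static results.** Han, Luo and Xu [9] bound the pairwise error of the maximum likelihood estimator by an effective resistance term plus a spectral gap remainder. Yang and Ma [22] give entrywise bounds in terms of algebraic connectivity. For $M=0$, Corollary 1 gives the resistance rate without a remainder, for a different estimator and under its own condition on $\omega$. It does not contain those results.

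**Origins of the techniques.** Formula (4.1) is a modulus of continuity. Its role for linear functionals in Gaussian noise is due to Donoho [7], and Theorem 2 is the usual two-point argument. Juditsky and Nemirovski [11] cover further observation schemes with a suitable convex structure. The new content here is in Theorems 1 and 3, which locate where the modulus stops describing the binary problem.

Several other tools are borrowed.

- Step 3 of Algorithm 1 is data fission [14].
- Lemma 2 adapts greedy spanners [1] and spanner bundles [13], in the spirit of short cycle decompositions [6].
- The simulated games use a Bernoulli race [8].
- Correcting bias through products of independent estimates underlies higher-order influence functions [18].
- Theorem 3 uses priors with matching moments, as in [15].

### 6.2 Future work

1. *Above the threshold.* Corollary 2 determines the worst case, but the error of an individual schedule with $\omega\gg n^{-1/4}$ remains open.
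2. *Repeated games.* Theorem 3 uses one game per meeting. We do not know the threshold when every meeting has at least $L\ge2$ games.
3. *Practical estimators.* The number of detours we use is subpolynomial but large, and we have not optimized the dependence on $b$.

## A Technical tools

**(A.1) Hoeffding, Azuma and McDiarmid [16].** Let $Z$ be a sum of martingale differences bounded in absolute value by constants $c_r$. Alternatively, let $Z$ be a function of independent variables that changes by at most $c_r$ when the $r$-th variable changes. In both cases,
$$\mathbb P(|Z-\mathbb EZ|>z)\le2\exp\Big(-\frac{z^2}{2\sum_r c_r^2}\Big).$$

**(A.2) Moore bound** (see [1]). A simple graph on $n$ vertices with no cycle of length at most $2\ell+1$ has at most $2n^{1+1/\ell}$ edges.

**(A.3) Bretagnolle–Huber [21, Lemma 2.6].** The two error probabilities of any test between $\mathbb P$ and $\mathbb Q$ sum to at least $\frac12e^{-\operatorname{KL}(\mathbb P\|\mathbb Q)}$.

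**(A.4) Hanson–Wright [19].** Let $\chi$ be a standard normal vector, $\Gamma$ a square matrix and $z\ge1$. With probability at least $1-2e^{-z}$, we have $|\chi^\top\Gamma\chi-\operatorname{tr}\Gamma|\le Cz\|\Gamma\|_F$.

## B Proofs of results in Section 4

### B.1 Proof of Lemma 1

If no unit flow exists, multiples of the indicator of the component of $i$ show that both sides of (4.1) are infinite. Otherwise, the equality case of (2.1) gives
$$u\|f\|_2+MW_t(f)=\max_{z,h^0}\langle f,z-\nabla h^0\rangle,$$
where $\|z\|_2\le u$, $\operatorname{Lip}(h^0)\le M$ and $h^0(t)=0$. The vectors $z-\nabla h^0$ form a compact convex set. By the minimax theorem, we may exchange the maximum with the infimum over unit flows.

That infimum is finite exactly when $z-\nabla h^0$ is orthogonal to all circulations. This means $z-\nabla h^0=\nabla h^1$ for some $h^1$ that is constant in time, and the infimum then equals $h^1_i-h^1_j$. Setting $h=h^0+h^1$ proves (4.1) and attainment.

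Let $\omega'_{ij}\ge\omega_{ij}$ be the value after deletion, and suppose the inequality is strict. Choose $r$ with $\omega_{ij}<r\le\min\{\omega'_{ij},2\omega\}$. By (4.1), some $h$ feasible for the reduced schedule has $h_j(t)=0$ and $h_i(t)\ge r$. Clip each $h_k(s)$ to the interval
$$[0,\ (r-M|s-t|)_+].$$
The result is $M$-Lipschitz and vanishes at the times of all deleted games. The two players of a game are clipped to the same interval, so no $|(\nabla h)_g|$ increases. The clipped function is therefore feasible for the full schedule and has value $r>\omega_{ij}$, a contradiction. ∎

### B.2 Proof of Lemma 2

Let $n_0=8Dn^{1+1/\ell}$ and $\mathcal E_0=\mathcal E$. As long as $|\mathcal E_r|\ge n_0$, we construct $\mathcal E_{r+1}\subseteq\mathcal E_r$ as follows.

Divide $I$ into $m_r=\lfloor|\mathcal E_r|/n_0\rfloor$ equal cells, and start with $D$ empty pools of games. Process each $g\in\mathcal E_r$ in turn. Check whether every pool contains a path from $i_g$ to $j_g$ of at most $2\ell$ games, all in the cell of $g$.

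- If so, take one such path from each pool as the detours of $g$, and set $\lambda_g=1/m_r$. Remove from its pool any game that has now been used $8D\ell$ times in this round.
- If not, add $g$ to $\mathcal E_{r+1}$ and to one pool that has no such path.

Within one cell, a pool never contains parallel games or a cycle of length at most $2\ell+1$. By (A.2), at most $2Dm_rn^{1+1/\ell}\le|\mathcal E_r|/4$ games remain in the pools at the end. There are at most $2\ell D|\mathcal E_r|$ uses in total, so at most $|\mathcal E_r|/4$ games were removed. Hence $|\mathcal E_{r+1}|\le|\mathcal E_r|/2$.

After at most $\log_2(2N)$ rounds, we reach a set of fewer than $n_0$ games, which is the core $\mathcal H$. Order the core first, followed by the sets $\mathcal E_r\setminus\mathcal E_{r+1}$ for decreasing $r$. Properties 1 and 2 hold by construction.

Finally, $m_r\ge|\mathcal E_r|/(2n_0)$, and the sizes at least halve in each round. Summing over rounds,
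$$\|\lambda\|_2^2\le n_0+\sum_r\frac{4n_0^2}{|\mathcal E_r|}\le9n_0 .$$
This is property 3. ∎

### B.3 Proof of Lemma 3

Write $p_g=\sigma(x_g+o_g)$, $q_g=\sigma(\tilde x_g+o_g)$ and $p_g(z)=q_g+z(p_g-q_g)$ for $z\in[0,1]$. All these numbers lie in $[c_1,1-c_1]$ for a constant $c_1>0$. The derivative of $\operatorname{logit}p$ is $1/p+1/(1-p)$, so
$$d_g=(p_g-q_g)\kappa_g,\qquad\kappa_g=\int_0^1\Big(\frac1{p_g(z)}+\frac1{1-p_g(z)}\Big)dz\le\frac2{c_1}.$$
If $K_g$ is independent of $U_g$, then
$$\mathbb E\hat X_g-x_g=(p_g-q_g)(\mathbb EK_g-\kappa_g),\qquad|p_g-q_g|\le|d_g|/4.\tag{B.1}$$
On the core, take $K_g=1/(q_g(1-q_g))$. Then $|K_g-\kappa_g|\lesssim|d_g|$, which proves (4.2) there.

Now fix $g\notin\mathcal H$ and put $\eta_g=\ell\omega\lambda_g\ge N^{-2}$. We construct a bounded $K_g$ with $|\mathbb EK_g-\kappa_g|\lesssim\eta_g$. The construction uses each detour of $g$ at most once.

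**Statistics of one detour.** To a game $g'$ traversed from $i_{g'}$ to $j_{g'}$, attach the pair $(e^{-o_{g'}}U_{g'},\,1-U_{g'})$. The ratio of its two means is $e^{x_{g'}}$. Swap the entries if the game is traversed in the other direction.

Let $A$ be $e^{o_g}$ times the product of the first entries along the detour, and let $A'$ be the product of the second entries. Multiply both by $5^{-2\ell}/6$. Then $|A|,|A'|\le1/2$, and both means are at least $\gamma=c^\ell$ for a constant $c\in(0,1)$.

The signed logits along the detour telescope, apart from the changes of $\theta$ over times at most $\lambda_g|I|$. Since $\operatorname{Lip}(\theta)|I|\le16b\omega$,
$$\log\frac{\mathbb EA}{\mathbb EA'}=x_g+o_g+O(\eta_g).\tag{B.2}$$

**A simulated game.** Let $D_0=\lceil6\gamma^{-2}\log(N/\gamma)\rceil$. A *trial* averages $(A,A')$ over $D_0$ detours, giving $(\bar A,\bar A')$. It returns a win with probability $\bar A_+$ and a loss with probability $\bar A'_+$. Otherwise it is void.

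By (A.1), $\mathbb P(\bar A<0)\le2(\gamma/N)^3$. Thus $\mathbb E\bar A_+=(1+O(N^{-2}))\mathbb E\bar A$, and likewise for $\bar A'$. Averaging preserves (B.2). Given that it is not void, a trial is therefore a win with probability $p_g+O(\eta_g)$.

A *simulated game* is the first non-void result among $D_0$ trials, or a loss if all are void. The latter has probability at most $(1-2\gamma)^{D_0}\le N^{-2}$. So a simulated game is a win with probability $p_g+O(\eta_g)$. Simulated games built from different detours of $g$ are independent.

**The multiplier.** Let $J=\lceil C\log N\rceil$. Draw $z$ uniformly from $[0,1]$ and toss $J$ coins. Each coin is independently a new simulated game with probability $z$, and a $\operatorname{Bernoulli}(q_g)$ variable otherwise. Given $z$, the coins are independent, with win probabilities $p^{(l)}=p_g(z)+O(\eta_g)$.

Let $V$ be the index of the first win plus the index of the first loss, each capped at $J$. Then
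$$\mathbb E[V\mid z]=\sum_{r=0}^{J-1}\Big(\prod_{l\le r}(1-p^{(l)})+\prod_{l\le r}p^{(l)}\Big).$$
Suppose $\eta_g$ is below a small constant. Replacing each $p^{(l)}$ by $p_g(z)$ changes the $r$-th term by $O(r\eta_g(1-c_1/2)^{r-1})$. Summing the geometric series and integrating over $z$ gives
$$\mathbb EV=\kappa_g+O(\eta_g+e^{-c_1J})=\kappa_g+O(\eta_g).$$
In particular, $\mathbb EV\le2/c_1+1$.

Let $K_g$ be the average of $J^3$ independent variables of this kind, capped at $2/c_1+2$. By (A.1), the cap changes the mean by $O(Je^{-J/8})\lesssim N^{-2}$. Hence $|\mathbb EK_g-\kappa_g|\lesssim\eta_g$. If $\eta_g$ exceeds the small constant, the same bound holds because $K_g$ and $\kappa_g$ are bounded.

We have used $D=J^4D_0^2\le\Lambda^C$ detours, none of which contains $g$. So (B.1) proves (4.2).

**Concentration.** Decompose
$$\langle f,\hat X-\mathbb E\hat X\rangle=\sum_gf_g(U_g-p_g)K_g+\sum_gf_g(p_g-q_g)(K_g-\mathbb EK_g).$$
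Let each $K_g$ use its own independent random seed. Reveal all seeds first, and then the $U_g$ in the order of Lemma 2. Each $K_g$ is bounded and is known before $U_g$. The first sum is thus a martingale with increments $O(|f_g|)$.

Changing the seed of $g$ changes the second sum by $O(|f_gd_g|)$. Changing $U_{g'}$ changes it by $O(\sum_{g\to g'}|f_gd_g|)$, where $g\to g'$ means that a detour of $g$ contains $g'$. By Cauchy–Schwarz and Lemma 2,
$$\sum_{g'}\Big(\sum_{g\to g'}|f_gd_g|\Big)^2\le8D\ell\log_2(2N)\cdot2\ell D\cdot\|f\odot d\|_2^2 .$$
Applying (A.1) to both sums proves (4.3). ∎

### B.4 Proof of Lemma 4

Let $F$ be the $\mathcal E\times\mathcal E$ matrix whose row $g$ is an optimal flow from $i_g$ to $j_g$. Each row has Euclidean norm at most $\omega$. By (2.1) and $M|I|\le4\omega$,
$$\|Fx-x\|_\infty\lesssim\omega.\tag{B.3}$$

**Weights.** Define $a\in[0,\infty)^{\mathcal E}$ by the following linear system for the squares $a_g^2$:
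$$a_g^2=f_g^2+\frac1{2\omega^2}\sum_{g'}a_{g'}^2F_{g'g}^2 .$$
The linear map on the right has nonnegative entries and $\ell_1$ operator norm at most $1/2$. So there is a unique solution, and it satisfies
$$a_g\ge|f_g|,\qquad\|a\|_2^2\le2\|f\|_2^2,\qquad\sum_{g'}a_{g'}^2F_{g'g}^2\le2\omega^2a_g^2.\tag{B.4}$$
Put $\nu_g=a_g\max\{\lambda_g,\,a_g/\|a\|_2\}$. Then $a_g\lambda_g\le\nu_g\le a_g$, and $\nu_g=a_g$ on the core. The weights in (4.4) are at most $3\nu_g$. By Lemma 2,
$$\sum_g\nu_g\le\|a\|_2(\|\lambda\|_2+1)\le\Lambda^C\sqrt n\,\|f\|_2 .$$
It therefore suffices to prove
$$\sum_g\nu_gd_g^2\lesssim\rho^2\sum_g\nu_g,\qquad\rho=\Lambda^{C_2}\omega,\tag{B.5}$$
for a large constant $C_2$. If $\rho>1$, then $\tilde x=0$ satisfies (B.5). Assume from now on that $\rho\le1$.

**The convex program.** Apply Lemma 3 with zero offsets and zero pilot. Let $Z$ be its output, with the core coordinates replaced by $0$. For $y\in\mathbb R^{\mathcal E}$, put $z(y)=F(Z+y)$. Let $\mathcal P$ be the polytope defined by
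$$|y_g|\le\rho\lambda_g\ \ (g\notin\mathcal H),\qquad|y_g-z_g(y)|\le\rho\ \ (g\in\mathcal H),\qquad\|z(y)\|_\infty\le B+1 .$$
Let $\hat y$ minimize
$$\sum_g\nu_g\big[\log(1+e^{z_g(y)})-U_gz_g(y)\big]$$
over $\mathcal P$, and return $\tilde x=z(\hat y)$. Return $0$ if $\mathcal P$ is empty.

**Two good events.** Put $y^*=x-\mathbb EZ$ and $z^*=z(y^*)$. On the core, $y^*_g=x_g$. Off the core, (4.2) gives $|y^*_g|\le\rho\lambda_g$. Also,
$$z^*-x=(Fx-x)+F(Z-\mathbb EZ).$$
Apply (4.3) with $v^2=\log(16N/\alpha)$ to each row of $F$, restricted to the non-core games. Together with (B.3), this gives
$$\|z^*-x\|_\infty\le\rho\tag{B.6}$$
with probability at least $1-\alpha/4$. On this event, $y^*\in\mathcal P$.

Next, $F$ and $\nu$ are deterministic. By (A.1), (B.4) and a union bound, with probability at least $1-\alpha/4$,
$$\Big|\sum_{g'}\nu_{g'}\big(U_{g'}-\sigma(x_{g'})\big)F_{g'g}\Big|\le\rho\,a_g\qquad\text{for all }g.\tag{B.7}$$
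The rest of the argument is deterministic on these two events, so the dependence between $Z$ and $U$ plays no role.

**The error bound.** Let $\Delta=\tilde x-z^*=F(\hat y-y^*)$. Both $\hat y$ and $y^*$ lie in $\mathcal P$. Off the core, $|\hat y_g-y_g^*|\le2\rho\lambda_g$. On the core, $|\hat y_g-y^*_g|\le2\rho+|\Delta_g|$. In both cases,
$$a_g|\hat y_g-y^*_g|\le\nu_g(2\rho+|\Delta_g|).$$
The function $\log(1+e^z)$ is strongly convex on $[-B-1,B+1]$. Optimality of $\hat y$, followed by (B.7) and (B.6), gives
$$\begin{aligned}c\sum_g\nu_g\Delta_g^2&\le\sum_g\nu_g\big(U_g-\sigma(x_g)\big)\Delta_g+\sum_g\nu_g\big(\sigma(x_g)-\sigma(z^*_g)\big)\Delta_g\\&\le\rho\sum_ga_g|\hat y_g-y^*_g|+\frac\rho4\sum_g\nu_g|\Delta_g|\\&\le2\rho^2\sum_g\nu_g+\frac{5\rho}4\sum_g\nu_g|\Delta_g| .\end{aligned}$$
By Young's inequality, $\sum_g\nu_g\Delta_g^2\lesssim\rho^2\sum_g\nu_g$. Since $|d_g|\le|\Delta_g|+\rho$, this proves (B.5). ∎

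## C Proofs of results in Section 5

### C.1 Proof of Lemma 5

There are at most $n$ variables $\chi_\psi$ over all tracks. With probability $1-O(n^{-2})$, all are at most $3\sqrt{\log n}$ in absolute value.

Each index lies in the support of $1+\log_2k$ Haar vectors. The partial sum $\sum_{j\le J}\psi_j/\|\psi\|_2^2$ is at most $1$ in absolute value, and it vanishes unless $J$ lies in the support of $\psi$. Hence, on every track and for every $J\le k$,
$$|P_J|+|Q_J|+\Big|\sum_{j\le J}Q_j\Big|\lesssim\tau\log^{3/2}n.\tag{C.1}$$
This proves the bound on $\xi$.

Next,
$$\sum_{j\le J}P_jQ_j=\pm\tau^2\chi^\top\Gamma\chi,\qquad\Gamma_{\psi\psi'}=\frac{\sum_{j\le J}\psi_j\psi'_j}{\|\psi'\|_2^2}.$$
Since $\sum_\psi\psi\psi^\top/\|\psi\|_2^2$ is the identity, $\operatorname{tr}\Gamma=J$. All entries of $\Gamma$ are at most $1$ in absolute value. By orthogonality, an off-diagonal entry vanishes unless both supports contain $J$. Thus
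$$\|\Gamma\|_F^2\le k+(1+\log_2k)^2\lesssim k.$$
By (A.4) and a union bound, with probability $1-O(n^{-2})$, for all tracks and all $J$,
$$\sum_{j\le J}P_jQ_j=\pm\tau^2J+O(\tau^2\sqrt k\log n).\tag{C.2}$$

By (5.1), the change in $\theta(0)$ from layer $2j-2$ to layer $2j$ is
$$\operatorname{logit}(p_0+P_j+Q_j)-\operatorname{logit}(p_0+P_j-Q_j)=2\beta_1Q_j+4\beta_2P_jQ_j+O(|P_j|^3+|Q_j|^3).$$
One further step to an odd layer adds $B/2+O(\tau\log^{3/2}n)$. Sum these identities and use (C.1), (C.2) and $k\tau^2\le1$. We obtain
$$|\theta_{(l,a)}(0)-\bar\theta_l|\lesssim\tau\log^{3/2}n+\tau^2\sqrt k\log n+k\tau^3\log^{9/2}n\lesssim\frac{\eta}{\sqrt{\log n}} .$$
For large $n$, this is at most $\min\{\eta,B/8\}$. ∎

### C.2 Proof of Lemma 6

The games at time $t'$ are independent fair coins under both priors, so only the track games matter.

Consider the Gaussian vectors of one track, before conditioning. The covariance matrices of $P$ and of $Q$ do not depend on the sign, while
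$$\mathbb E[PQ^\top]=\pm\tau^2\sum_\psi\frac{\psi\psi^\top}{\|\psi\|_2^2}=\pm\tau^2\,\mathrm{Id}.$$
Also, $\operatorname{Cov}(\xi_{2j-1},\xi_{2j})=\operatorname{Var}P_j-\operatorname{Var}Q_j$. So no off-diagonal covariance of $\xi$ depends on the sign. With $v_j=\operatorname{Var}P_j+\operatorname{Var}Q_j$, the diagonal entries are
$$\operatorname{Var}\xi_{2j-1}=v_j\pm2\tau^2,\qquad\operatorname{Var}\xi_{2j}=v_j\mp2\tau^2 .$$

Add an independent vector $\zeta$ to $\xi$. Under the sign $+$, its even coordinates are independent $\mathcal N(0,4\tau^2)$ variables and its odd coordinates are zero. Under the sign $-$, the roles are exchanged. Then $\xi+\zeta$ has the same Gaussian law for both signs.

Do this independently on every track. Generate outcomes with probabilities $p_0+\xi_l+\zeta_l$, clipped to $[0,1]$. Their joint law $\mathbb P_\circ$ does not depend on the sign.

Now fix the vectors $\xi$ in the event of Lemma 5, and integrate out $\zeta$. The outcomes are then independent. Since $\zeta_l$ is centered and $p_0+\xi_l$ is bounded away from $0$ and $1$, their means are $p_0+\xi_l+O(e^{-c/\tau^2})$. There are at most $n$ track games, and $\tau\le\log^{-5}n$. Therefore
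$$\operatorname{TV}(\mathbb P_\pm,\mathbb P_\circ)\lesssim n^{-2}+ne^{-c/\tau^2}\lesssim n^{-2}.$$
The triangle inequality completes the proof. ∎
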